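\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Control Characters Are Needed to Detect\\ Reversible Dependence on an Unknown Phylogeny?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of whether two characters evolved independently usually need the phylogeny. We ask how many further characters, called controls, are needed when it is unknown. The tree is binary, with $n$ leaves and edge lengths in $[f,g]$. The pair follows a stationary reversible Markov chain whose rate matrix is an unknown member of a fixed compact class. The $k$ controls are independent two-state symmetric characters with a common rate.

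For $k\le c\log n$, too few to reconstruct the tree, we estimate the joint rate matrix with expected error $O(k/\cI)$. Here $\cI$ is the average of $(1+u_a^2)^{k/2}$ over the leaves $a$, and $u_a$ is the correlation of a control between $a$ and its nearest leaf. We prove a lower bound of $\Omega(1/\cI)$ on caterpillars, and on every tree if the class allows fast enough rates. It follows that, in the worst case over trees, detecting dependence of size $\eps$ has a sharp threshold at
\[
k=\frac{2\ln(1/\eps)}{\ln(1+e^{-6g})}
\]
controls, as $\eps\to0$ with $n\ge\eps^{-C}$. The threshold does not depend on $n$. Reversibility cannot be dropped: we give a non-reversible dependence of constant size between two binary characters that needs $\Theta(\log n)$ controls on the complete binary tree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding whether two traits, or two positions of a molecule, have influenced each other's evolution is a basic task of comparative biology. The data are the states of the two characters in $n$ living species. These are not independent samples, since the species are related by a tree. The standard tests \cite{Ma90,Pa94} therefore take the tree as input, and the tree is inferred from other characters. That step is expensive. It needs $\Omega(\log n)$ characters \cite{ESSW}, and polynomially many on some trees with long edges \cite{Mo03}. One can average over plausible trees \cite{HRM00} or use a partly resolved one \cite{HH06}, but these methods come with no bound on the data they need.

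Chakrabarty, Kannan and Tian \cite{CKT} asked whether dependence can be detected with no tree at all. Their tester counts the leaves in each joint state. They prove it correct, under conditions on the transition matrices, when the dependence pushes the pair in a consistent direction on all edges. Many natural dependencies do not change the expected counts. For instance, one character may simply mutate faster when the other is in a certain state. To see such an effect one wants to compare close relatives. Mossel and Roch \cite{MR13} estimate the rates of individual sites on a large unknown tree in this way, after using the whole alignment to find close pairs of leaves. But finding those pairs again takes order $\log n$ characters. This leads to our question: {\em how many other characters does it take to decide whether two given characters are independent?} We call the other characters {\em controls}.

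We answer the question for stationary reversible evolution, with edge lengths in a fixed interval and two-state symmetric controls. The answer does not grow with the number of species. Once $n$ is polynomially large in $1/\eps$, dependence of size $\eps$ needs $\Theta(\log(1/\eps))$ controls, and we find the exact constant. No preferred direction is assumed, and the test recovers the whole joint rate matrix. We also give a tree-by-tree formula for the attainable accuracy, which is optimal up to a factor of order $k$ when fast rates are allowed. For non-reversible evolution the answer changes: a cycle in which one character chases the other can need order $\log n$ controls. Our model does not contain that of \cite{CKT}, which uses no controls and lets the matrices vary freely from edge to edge. We use a single rate matrix for the pair, as in Pagel's test \cite{Pa94}.

The tester still uses only counts of leaves. The difference is that the variance of these counts, which is an error term in \cite{CKT}, is now the signal. This idea has precedents. Genomic control \cite{DR99} measures hidden relatedness by the inflated variance of statistics at neutral markers. Closer to our work is the broken sample problem \cite{DFG71}, in which independent pairs are observed without the pairing. Bai and Hsing \cite{BH05} and Jiao, Wu and Xu \cite{JWX} show that, for a known pair distribution, detection there is governed by $\chi^2$-information and maximal correlation, and can be much easier than recovering the pairing. Our quantity $(1+u^2)^k$ is one plus such a $\chi^2$-information. In our problem, however, all the leaves are dependent, their distances are unknown, and the pair distribution is what we must learn.

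Two technical contributions deal with this. The first is a way to remove the unknown distribution of distances with no loss in the exponential rate. It uses binomial sums with fractional indices, of the kind studied in \cite{HaHi10}. The second is a total variation bound for tables of counts, which shows that they reveal little beyond their first two moments. Its proof combines Lindeberg's replacement method with Hoeffding's orthogonal decomposition. Expansions in the same spirit are known for counts of independent variables \cite{Ro02}.

\section{Preliminaries and Statement of Results}\label{sec:prelims}

\noindent{\bf The Tree.}
Throughout, $T$ is a rooted binary tree with $n$ leaves and edge lengths in $[f,g]$, where $0<f\le g$. For leaves $a,b$, let $d(a,b)$ be the length of the path between them and $\ell(a,b)$ its number of edges. Put
\[
u_{ab}=e^{-d(a,b)},\qquad u_a=\max_{b\ne a}u_{ab},\qquad \theta=e^{-3g}.
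\]
In a {\em caterpillar}, every internal node has a leaf child. In a {\em clock tree}, all leaves are at the same distance from the root.

\smallskip\noindent{\bf The Dependence Model.}
The characters $X$ and $Y$ have $s\ge2$ states each, and $\cP$ is the set of $s^2$ joint states. The pair $W=(X,Y)$ has a rate matrix $Q$, so an edge of length $t$ has transition matrix $e^{tQ}$. The state at the root is drawn from the stationary distribution $\pi$. We write $\Pi=\mathrm{diag}(\pi)$.

The characters are {\em independent} if $Q=Q_X\otimes I+I\otimes Q_Y$ for rate matrices $Q_X,Q_Y$. The size of the dependence, $\dep(Q)$, is the distance from $Q$ to the set of such sums. All norms of matrices and arrays are Euclidean (Frobenius) norms.

Let $\cG$ be the class of reversible rate matrices on $\cP$ such that $\min\pi\ge\pi_0$, the eigenvalue $0$ is simple, and all other eigenvalues lie in $[-\Lambda,-\gamma]$. The parameters are arbitrary subject to $0<\pi_0\le s^{-2}$ and $0<2\gamma<\Lambda$, which ensure that $\cG$ contains independent pairs. For $Q\in\cG$ the matrix $R=-\Pi^{1/2}Q\Pi^{-1/2}$ is symmetric. A function $h$ on $[0,\Lambda]$ is applied to $-Q$ or $R$ through the eigenvalues, so that
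\begin{equation}\label{eq:sym}
\Pi\,h(-Q)=\Pi^{1/2}h(R)\,\Pi^{1/2}.
\end{equation}
By reversibility, the joint law of the states at two nodes at distance $t$ is $\Pi e^{tQ}$.

\smallskip\noindent{\bf The Controls.}
The controls $Z^1,\dots,Z^k$ are independent of each other and of $W$. Each is a Cavender--Farris--Neyman character on $T$. It takes values $\pm1$, is uniform at the root, and flips at rate $1/2$, so $\E[Z^i_aZ^i_b]=u_{ab}$. The value $1/2$ only fixes the unit of time. A Jukes--Cantor or Kimura site gives such a character if we record purine or pyrimidine. We write $Z_a=(Z^1_a,\dots,Z^k_a)$.

A tester sees the $n$ rows $(Z_a,W_a)$ and knows $f,g,s,\pi_0,\gamma,\Lambda$. It knows neither $T$ nor $Q$. The letters $c,C$ denote positive constants that depend only on these six parameters and may change from line to line. The {\em table} of the data is
\[
N(z,w)=\#\{a: Z_a=z,\ W_a=w\}.
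\]
If the rows are in uniformly random order, the table is a sufficient statistic. So a lower bound for the table applies even to a tester that is told the unlabeled tree with its edge lengths.

\smallskip\noindent{\bf Informal Statement of Results.}
The quantity that governs the problem is
\[
\cI_k(T)=\frac1n\sum_a(1+u_a^2)^{k/2}.
\]
Suppose that $1\le k\le c\log n$.
\begin{enumerate}
\item One estimator recovers every $Q\in\cG$ on every tree with expected error $O(k/\cI_k(T))$ (Theorem~\ref{thm:upper}).
\item No tester detects all dependence of size $o(1/\cI_k(T))$. This holds on caterpillars, and on every tree if $\Lambda>4/f$ (Theorem~\ref{thm:lower}).
\item Some non-reversible dependence of constant size cannot be detected on any clock tree. On the complete binary tree it can be detected once $k\ge C\log n$ (Theorem~\ref{thm:chase}).
\end{enumerate}
The first two results give the threshold. Define the {\em risk} of a tester as its largest error probability over independent $Q\in\cG$, plus its largest error probability over $Q\in\cG$ with $\dep(Q)\ge\eps$. Both maxima also range over all labeled trees with $n$ leaves. Guessing has risk $1$.

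\begin{theorem}\label{thm:main}
Let $k^*(\eps)=2\ln(1/\eps)/\ln(1+e^{-6g})$. There is a constant $C$ such that the following holds for every fixed $\zeta\in(0,1)$, as $\eps\to0$ with $n\ge\eps^{-C}$. If $k\ge(1+\zeta)k^*(\eps)$, then some tester has risk $o(1)$. If $k\le(1-\zeta)k^*(\eps)$, then every tester has risk at least $1-o(1)$.
\end{theorem}

\section{The Tester, Proof Roadmap, and Main Difficulties}\label{sec:tester}

For $S\subseteq[k]$ let $\chi_S(a)=\prod_{i\in S}Z^i_a$. Let $\mathbf e_w$ be the indicator vector of $w\in\cP$. Set
\[
J=\lceil 2/f\rceil+1,\qquad K=k-J-\lceil\Lambda\rceil,\qquad
\cV=\big\{i/\lceil\sqrt k\,\rceil:\ 1\le i\le\lceil\sqrt k\,\rceil\big\}.
\]
If $K<1$ we let the estimate $\hat Q$ be any member of $\cG$, so suppose $K\ge1$. For real $t\in[0,K]$ put $\binom Kt=\Gamma(K+1)/(\Gamma(t+1)\Gamma(K-t+1))$, and put $\binom Kt=0$ for other $t$. For $v\in\cV$ and $\lambda\in[0,\Lambda]$ define the weights
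\[
\kappa_j(v,\lambda)=(1+v^2)^{-K/2}\binom{K}{j-J-\lambda}v^{\,j-J-\lambda}.
\]
They vanish unless $J\le j\le k$.

\medskip
\noindent\fbox{\begin{minipage}{.96\textwidth}
{\em Algorithm} {\bf Controlled dependence detection}\\
\underline{Input:} The rows $(Z_a,W_a)$ at the $n$ leaves\\
\underline{Parameter:} The size $\eps$ of the dependence to be detected
\begin{enumerate}
\item For each $S\subseteq[k]$ compute the signed count $V_S=\sum_a\chi_S(a)\,\mathbf e_{W_a}$. For $J\le j\le k$ let
\[
\hat M_j=\frac1n\binom kj^{-1}\sum_{|S|=j}\big(V_SV_S^\top-\mathrm{diag}(V_\emptyset)\big).
\]
\item Let $A_v(\lambda)=\sum_j\kappa_j(v,\lambda)\hat M_j$, and let $\hat\Phi_v(\lambda)$ be the sum of its entries.
\item Choose $v\in\cV$ to maximize $\hat\Phi_v(0)$.
\item Choose $\hat Q\in\cG$ to minimize $\|A_v(0)-\hat\Pi\,\hat\Phi_v(-\hat Q)\|$ up to an additive $1$, where $\hat\Pi$ is the diagonal matrix of the stationary distribution of $\hat Q$.
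\item Report dependence if and only if $\dep(\hat Q)>\eps/2$.
\end{enumerate}
\end{minipage}}
\medskip

Step 1 is a Walsh--Hadamard transform of the table and takes $O(nk+k2^k)$ operations. The later steps use only the matrices $\hat M_j$.

Subtracting the diagonal matrix in Step 1 removes the terms $a=b$. Hence the mean of $\hat M_j$ is
\begin{equation}\label{eq:Mj}
M_j=\frac1n\sum_{a\ne b}u_{ab}^{\,j}\;\Pi e^{d(a,b)Q},
\end{equation}
where sums over $a\neq b$ are over ordered pairs. For $j\ge J$ this sum is dominated by close pairs. So the tester averages over close pairs without locating them. One set $S$ gives an estimate with noise of constant order. We show in Theorem~\ref{thm:var} that different sets give almost uncorrelated estimates, even when they overlap heavily. In effect $k$ controls supply exponentially many replicates.

The next difficulty is that \eqref{eq:Mj} mixes unknown distances. An eigenvalue $-\lambda$ of $Q$ appears in it through the fractional moment $\sum u_{ab}^{j+\lambda}$, while the controls measure only integer moments. The weights $\kappa_j$ interpolate between the two with bounded bias and without amplifying the noise (Lemma~\ref{lem:accuracy}). Step 3 tunes the weights to the most informative distance in the tree.

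For the lower bounds we must rule out every function of the table, not only quadratic ones. We condition on the controls and cut the tree at the edges where $W$ is drawn afresh. The leaves isolated by these cuts smooth the table so much that only two-leaf correlations survive (Lemma~\ref{lem:compare}). The same argument gives the barrier for non-reversible evolution.

We leave open the factor $k$ between our tree-by-tree bounds, the optimal accuracy for $k>c\log n$, and the exact constant for controls with other substitution models.

\section{Bounding the Variance of the Signed Counts}\label{sec:var}

\begin{theorem}\label{thm:var}
For $Q\in\cG$ and $J\le j\le k$, we have $\E\|\hat M_j-M_j\|^2\le C\binom kj^{-1}+Cn^{-c}$.
\end{theorem}

We need three properties of binary trees, proved in Appendix~\ref{app:tree}. The second is a version of the estimate behind the subquadratic variance bound of \cite{CKT}.

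\begin{claim}\label{clm:tree}
\textup{(i)} For every leaf $a$, $\sum_bu_{ab}^{J-1}\le2$.
\textup{(ii)} For every $\alpha>0$ there is $\eta=\eta(\alpha,f)>0$ such that $\sum_bu_{ab}^\alpha\le3n^{1-\eta}$ for every leaf $a$.
\textup{(iii)} At least $2n/3$ leaves have $u_a\ge\theta$.
\end{claim}

The main step is the following lemma. We deduce the theorem from it and then prove it.

\begin{lemma}\label{lem:cov}
Fix numbers $G_{ab}\in[0,1]$ and let $B_S=\frac1n\sum_{a\ne b}G_{ab}\chi_S(a)\chi_S(b)$. If $|S|=|S'|=j\ge J$, then $|\Cov(B_S,B_{S'})|$ is at most $C$ when $S=S'$, and at most $Cn^{-c}$ when $S\ne S'$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:var}]
Fix an entry $(w,w')$ and let $G_{ab}$ be the indicator of $\{W_a=w,\,W_b=w'\}$. This entry of $\hat M_j$ is the average of $B_S$ over $|S|=j$. By Lemma~\ref{lem:cov}, its variance given $W$ is at most $C\binom kj^{-1}+Cn^{-c}$. It remains to bound the variance of its conditional mean $\frac1n\sum_{a\ne b}u_{ab}^jG_{ab}$.

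Let $r$ be the distance between the path from $a$ to $b$ and the path from $a'$ to $b'$. Then $r\ge d(a,a')-d(a,b)-d(a',b')$. Apply the Markov property at the closest nodes of the two paths, and use the spectral gap. With $\alpha=\min(\gamma,1)$ this gives
\[
|\Cov(G_{ab},G_{a'b'})|\le e^{-\alpha r}\le\frac{u_{aa'}^\alpha}{u_{ab}\,u_{a'b'}}.
\]
So the variance is at most $n^{-2}\sum u_{aa'}^\alpha u_{ab}^{j-1}u_{a'b'}^{j-1}$, which is at most $Cn^{-c}$ by Claim~\ref{clm:tree}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cov}]
The product $Z^i_aZ^i_b$ is a product of independent signs, one for each edge on the path from $a$ to $b$. The sign of an edge of length $t$ has mean $e^{-t}$. Hence $\chi_S(a)\chi_S(b)$ and $\chi_{S'}(a')\chi_{S'}(b')$ are independent unless the two paths share an edge.

Suppose they share a segment of length $t>0$. At the cost of a factor $2$ in the sum, assume that $a$ and $a'$ are on the same side of it. The edges on exactly one of the two paths have total length $d(a,a')+d(b,b')$. The covariance of the two terms is therefore
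\[
(u_{aa'}u_{bb'})^j\big(e^{-|S\triangle S'|t}-e^{-2jt}\big)\ \ge\ 0.
\]
If $S=S'$, this is at most $(u_{aa'}u_{bb'})^j$, whose sum over the four leaves is at most $4n^2$. If $S\ne S'$, we use $d(a,b)\le d(a,a')+t+d(b,b')$ to bound it by $(u_{aa'}u_{bb'})^{j-1}u_{ab}$. Summing over $a',b'$ and then over $a,b$ gives at most $Cn^{2-c}$ by Claim~\ref{clm:tree}.
\end{proof}

\section{Analysis of the Tester in the Reversible Model}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $1\le k\le c\log n$, then for every tree $T$ and every $Q\in\cG$,
\[
\E\|\hat Q-Q\|\le\frac{Ck}{\cI_k(T)}.
\]
In particular, if $\dep(Q)=0$ or $\dep(Q)\ge\eps$, the tester errs with probability at most $Ck/(\eps\,\cI_k(T))$.
\end{theorem}

If $K<1$, then $\cI_k(T)$ is bounded, and the theorem holds because $\cG$ is bounded. So let $K\ge1$. We collect all the noise in one random variable $\xi\ge0$, defined by
\[
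\xi^2=\sum_{j=J}^k\binom kj\|\hat M_j-M_j\|^2.
\]
Choose the constant in $k\le c\log n$ so small that the second term in Theorem~\ref{thm:var} is at most $C2^{-k}$. Then $\E\xi\le C\sqrt k$. The function estimated in Step 2 is
\[
\Phi_v(\lambda)=\frac1n\sum_{a\ne b}u_{ab}^{J+\lambda}\,h_v(u_{ab}),
\qquad\text{where}\quad h_v(u)=\frac{(1+uv)^K}{(1+v^2)^{K/2}}.
\]
The next three lemmas bound the error, the signal and the conditioning of the problem. They are proved in the subsections below.

\begin{lemma}\label{lem:accuracy}
For all $v\in\cV$ and $\lambda\in[0,\Lambda]$,
\[
\|A_v(0)-\Pi\,\Phi_v(-Q)\|\le\xi
\qquad\text{and}\qquad
|\hat\Phi_v(\lambda)-\Phi_v(\lambda)|\le C(1+\xi).
\]
\end{lemma}

\begin{lemma}\label{lem:signal}
The number $\Phi^*=\max_{v\in\cV}\Phi_v(0)$ is at least $c\,\cI_k(T)/\sqrt k$.
\end{lemma}

\begin{lemma}\label{lem:stable}
For all $v\in\cV$ and $Q,Q'\in\cG$,
\[
\Phi_v(0)\,\|Q'-Q\|\le C\,\|\Pi'\Phi_v(-Q')-\Pi\,\Phi_v(-Q)\|.
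\]
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $v$ be the value chosen in Step 3. By \eqref{eq:sym} and Lemma~\ref{lem:accuracy}, replacing $\hat\Phi_v$ by $\Phi_v$ changes the objective of Step 4 by at most $C(1+\xi)$, uniformly on $\cG$. Hence the objective is at most $C(1+\xi)$ at the true $Q$, and so also at $\hat Q$. The triangle inequality and Lemma~\ref{lem:stable} give
\[
\Phi_v(0)\,\|\hat Q-Q\|\le C(1+\xi).
\]
The choice of $v$ gives $\Phi^*\le\Phi_v(0)+C(1+\xi)$. Since $\|\hat Q-Q\|$ is bounded, we get $\Phi^*\|\hat Q-Q\|\le C(1+\xi)$. Now take expectations and apply Lemma~\ref{lem:signal}. The tester can err only if $\|\hat Q-Q\|\ge\eps/2$, so the last assertion follows from Markov's inequality.
\end{proof}

\subsection{Interpolating between integer moments}

The binomial theorem remains true, up to a bounded error, when all the indices are shifted by a real number. A short proof is in Appendix~\ref{app:binom}.

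\begin{fact}\label{fact:binom}
For every integer $K\ge1$, real $\beta$ and $x\in(0,1]$,
\[
0\le(1+x)^K-\sum_{j\in\mathbb Z}\binom K{j-\beta}x^{j-\beta}\le2,
\]
and the difference is zero when $\beta$ is an integer.
\end{fact}

\begin{proof}[\bf Proof of Lemma~\ref{lem:accuracy}]
Let $\beta=J+\lambda$ and $\kappa_j=\kappa_j(v,\lambda)$. The function $\Gamma(x+y+1)/(\Gamma(x+1)\Gamma(y+1))$ is nondecreasing in each of $x,y\ge0$, because $\Gamma'/\Gamma$ is increasing. We have $j-\beta\le j$ and $K-(j-\beta)\le k-j$, so $\binom K{j-\beta}\le\binom kj$. Fact~\ref{fact:binom} with $x=v^2$ now gives
\[
\sum_j\kappa_j^2\binom kj^{-1}\le(1+v^2)^{-K}\sum_j\binom K{j-\beta}v^{2(j-\beta)}\le1.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:noise}
\Big\|A_v(\lambda)-\sum_j\kappa_jM_j\Big\|\le\xi.
\end{equation}
For $u\in(0,1]$, Fact~\ref{fact:binom} with $x=uv$ gives
\begin{equation}\label{eq:bias}
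\Big|\sum_j\kappa_ju^j-u^{\beta}h_v(u)\Big|\le2u^J,
\end{equation}
and the left side is zero when $\lambda=0$. In that case \eqref{eq:Mj} yields
\[
\sum_j\kappa_jM_j=\frac1n\sum_{a\ne b}u_{ab}^Jh_v(u_{ab})\,\Pi e^{d(a,b)Q}=\Pi\,\Phi_v(-Q),
\]
which proves the first bound. For the second, the entries of $M_j$ sum to $\frac1n\sum_{a\ne b}u_{ab}^j$. So \eqref{eq:noise}, \eqref{eq:bias} and Claim~\ref{clm:tree}(i) give $|\hat\Phi_v(\lambda)-\Phi_v(\lambda)|\le s^2\xi+4$.
\end{proof}

\subsection{The size of the signal}

\begin{proof}[\bf Proof of Lemma~\ref{lem:signal}]
For each $u\in(0,1]$ some $v\in\cV$ has $(u-v)^2\le1/k$. Since $(1+uv)^2=(1+u^2)(1+v^2)-(u-v)^2$, this $v$ satisfies
\[
h_v(u)\ge(1-1/k)^{K/2}(1+u^2)^{K/2}\ge c\,(1+u^2)^{k/2}.
\]
Here we used that $k-K$ is a constant. Keep only the pairs formed by a leaf $a$ with $u_a\ge\theta$ and a nearest leaf to it. Then
\[
\sum_{v\in\cV}\Phi_v(0)\ge\frac{c\,\theta^J}{n}\sum_{a:\,u_a\ge\theta}(1+u_a^2)^{k/2}.
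\]
By Claim~\ref{clm:tree}(iii), the last sum contains the largest two thirds of the terms of $n\,\cI_k(T)$. So it is at least $\frac23n\,\cI_k(T)$. Finally, $|\cV|=\lceil\sqrt k\,\rceil$.
\end{proof}

\subsection{Recovering the rate matrix}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stable}]
The function $h_v$ is increasing. So by Claim~\ref{clm:tree}, pairs with $u_{ab}<\theta$ contribute at most $2h_v(\theta)$ to $\Phi_v(0)$, and pairs with $u_{ab}\ge\theta$ contribute at least $\frac23\theta^Jh_v(\theta)$. The latter pairs thus carry a constant fraction of $\Phi_v(0)$. Each of them has $d(a,b)u_{ab}^\lambda\ge2f\theta^\Lambda$. It follows that $\Psi=\Phi_v/\Phi_v(0)$ satisfies $\Psi(0)=1$, $0<\Psi\le1$ and $d\Psi/d\lambda\le-c$ on $[0,\Lambda]$.

Let $\tau=\|\Pi'\Psi(-Q')-\Pi\Psi(-Q)\|$. The row sums of $\Pi\Psi(-Q)$ form the vector $\pi$, so $\|\pi'-\pi\|\le C\tau$. Both distributions are bounded below by $\pi_0$, so \eqref{eq:sym} gives $\|\Psi(R')-\Psi(R)\|\le C\tau$. Let $(x_i)$ and $(x'_j)$ be orthonormal eigenbases of $R$ and $R'$, with eigenvalues $\lambda_i$ and $\lambda'_j$. Then
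\[
\|\Psi(R')-\Psi(R)\|^2=\sum_{i,j}\big(\Psi(\lambda'_j)-\Psi(\lambda_i)\big)^2\langle x_i,x'_j\rangle^2
\ge c^2\sum_{i,j}(\lambda'_j-\lambda_i)^2\langle x_i,x'_j\rangle^2=c^2\|R'-R\|^2.
\]
Since $Q=-\Pi^{-1/2}R\,\Pi^{1/2}$, we conclude that $\|Q'-Q\|\le C\tau$.
\end{proof}

\section{Lower Bound in the Reversible Model}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an independent $Q_0\in\cG$, and for each $\eps\in(0,c]$ a matrix $Q_\eps\in\cG$ with $\dep(Q_\eps)\ge\eps$, with the following property. Suppose that $T$ is a caterpillar, or that $T$ is arbitrary and $\Lambda>4/f$. If $1\le k\le c\log n$, then the laws of the table under $Q_0$ and $Q_\eps$ are within total variation distance
\[
C\eps\,\cI_k(T)+Cn^{-c}.
\]
\end{theorem}

Taking $\eps$ to be a small multiple of $1/\cI_k(T)$ shows that, for these trees and large $n$, Theorem~\ref{thm:upper} is optimal up to a factor $O(k)$.

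We work in a more general setting, which we will need again in Section~\ref{sec:chase}. Let $0<p<1$ and let $\pi$ be a positive distribution on $\cP$, written as a row vector. A {\em $p$-refreshing field} has root law $\pi$ and edge matrices $P_e$ such that $\pi P_e=\pi$ and $P_e(w,w')\ge p\,\pi(w')$ for all $w,w'$. It need not be reversible. We can write
\[
P_e=p\,\one\pi+(1-p)\tilde P_e,
\]
where $\tilde P_e$ is stochastic and preserves $\pi$. So the field can be generated as follows. Each edge is {\em closed} with probability $p$, independently, and is otherwise {\em open}. Below a closed edge the state is drawn afresh from $\pi$. An open edge uses $\tilde P_e$.

Given two such fields with the same $\pi$ and $p$, let $\delta_{ab}$ be the difference between their laws of $(W_a,W_b)$, conditioned on the path from $a$ to $b$ being open. In the next two lemmas, constants may also depend on $p$ and $\pi$.

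\begin{lemma}\label{lem:fields}
Suppose that $p>1/2$ or that $T$ is a caterpillar. Suppose that $\|\delta_{ab}\|\le\eps\,\ell(a,b)$ for all $a\ne b$, where $\eps\ge0$. If $1\le k\le c\log n$, then the laws of the table under the two fields are within total variation distance $C\eps\,\cI_k(T)+Cn^{-c}$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Choose $\lambda\in(\gamma,\Lambda/2)$, with $\lambda>2/f$ if $\Lambda>4/f$. Under $Q_0$, each character is independently replaced by a uniformly random state at rate $\lambda$. Then $Q_0$ is symmetric with eigenvalues $0,-\lambda,-2\lambda$.

Obtain $Q_\eps$ by adding $\eps$ to the rate from $(1,1)$ to $(2,1)$ and to the reverse rate, and adjusting the diagonal. This matrix is symmetric, so $\pi$ is still uniform, and $Q_\eps\in\cG$ for small $\eps$. For an independent pair, the two altered rates must equal the corresponding rates between $(1,2)$ and $(2,2)$. Each of the two discrepancies contributes at least $\eps^2/2$ to the squared distance. So $\dep(Q_\eps)\ge\eps$.

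All entries of $e^{fQ_0}$ are at least $p_0s^{-2}$, where $p_0=(1-e^{-\lambda f})^2$. If $\lambda>2/f$, then $p_0>1/2$. Fix $p\in(0,p_0)$, with $p>1/2$ in that case. For small $\eps$ the entries of $e^{fQ_\eps}$ are at least $ps^{-2}$, and the same then holds for all times $t\ge f$. So both fields are $p$-refreshing. Their matrices $\tilde P_e$ differ by $O(\eps)$. Changing one edge of a path at a time gives $\|\delta_{ab}\|\le C\eps\,\ell(a,b)$. Now apply Lemma~\ref{lem:fields}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Note that $(1+\theta^2)^{k^*/2}=1/\eps$. If $n\ge\eps^{-C}$ with $C$ large, then $\lceil 2k^*\rceil\le c\log n$.

For the first assertion use only $k=\lceil(1+\zeta)k^*\rceil$ of the controls. By Claim~\ref{clm:tree}(iii), every tree has $\cI_k(T)\ge\frac23\eps^{-1-\zeta}$. By Theorem~\ref{thm:upper}, the risk is $O(\eps^\zeta\log(1/\eps))$.

For the second we may assume $k\ge1$. Take the caterpillar with all edges of length $g$, and put the rows in random order. All but two leaves have $u_a=\theta$, so $\cI_k(T)\le\eps^{-1+\zeta}+2^{k/2+1}/n$. By Theorem~\ref{thm:lower}, the laws of the data under $Q_0$ and $Q_\eps$ are at distance $O(\eps^\zeta+n^{-c})$.
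\end{proof}

\subsection{Comparing two tables of counts}

The following lemma does not involve a tree.

\begin{lemma}\label{lem:compare}
Let $n$ leaves have fixed colors $z_a$ and be partitioned into blocks of size at most $L$. Let $\Pr_0,\Pr_1$ be laws of $(W_a)$ under each of which the blocks are independent and every $W_a$ has law $\pi$. Suppose that each color occurs in at least $m$ singleton blocks, where $m\ge CL^2$. Define the array
\[
\Delta(z,z',w,w')=\sum_{a\ne b:\ z_a=z,\ z_b=z'}(\Pr_1-\Pr_0)(W_a=w,\,W_b=w').
\]
Then the two laws of the table are within total variation distance
$C\big(\|\Delta\|/m+nL^3/m^{3/2}\big)$.
\end{lemma}

\begin{proof}
Let $H$ be a function of the table with $|H|\le1$. As a function of $(W_a)$, it is invariant under permutations of the leaves that preserve colors. Choose $m$ singleton blocks of each color. Call these leaves {\em free}, and let $A$ be the set of free leaves. For an assignment $y$ of states to the other leaves, let $F(y)$ be the average of $H$ over the free leaves. We must bound $|\E_1F-\E_0F|$.

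\smallskip\noindent{\em Symmetry makes the coefficients small.}
Let $q=|\cP|$, and let $\varphi_0=1,\varphi_1,\dots,\varphi_{q-1}$ be an orthonormal basis of $L^2(\pi)$. Put $D=q\max_i\|\varphi_i\|_\infty$. Fix a block $B$ outside $A$, and fix the states outside $U=A\cup B$. Expand $H$ in the product basis of $L^2(\pi^U)$:
\[
H=\sum_{\sigma\in\{0,\dots,q-1\}^U}\hat H(\sigma)\,\varphi_\sigma,\qquad\sum_\sigma\hat H(\sigma)^2\le1.
\]
The coefficients are invariant under permutations of $U$ that preserve colors. Suppose $\sigma$ has $r\le m/2$ nonzero entries, $r_z$ of them in color $z$. Its orbit has at least $\prod_z\binom m{r_z}\ge\binom mr\ge(m/2)^r/r!$ elements. Hence
\begin{equation}\label{eq:coef}
|\hat H(\sigma)|\le\sqrt{r!}\,(2/m)^{r/2}.
\end{equation}
We will use the following two bounds. Both follow by comparison with a geometric series, since $\binom Lr\le L^r/r!$ and $m\ge CL^2$:
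\begin{equation}\label{eq:tails}
\sum_{r\ge3}\binom LrD^r\sqrt{r!}\,\Big(\frac2m\Big)^{r/2}\le\frac{CL^3}{m^{3/2}},
\qquad
\sum_{r\ge1}\binom LrD^r\sqrt{(r+2)!}\,\Big(\frac2m\Big)^{r/2+1}\le\frac{CL}{m^{3/2}}.
\end{equation}

\smallskip\noindent{\em One array of second-order coefficients serves all blocks.}
For colors $z,z'$ and $1\le i,i'<q$, let $\Theta_y(z,z',i,i')$ be the average of $H\varphi_i(W_x)\varphi_{i'}(W_{x'})$ over the free leaves, with the other states fixed to $y$. Here $x\ne x'$ are free leaves of colors $z,z'$, and by symmetry their choice does not matter. Bessel's inequality gives $m(m-1)\|\Theta_y\|^2\le2$, so
\begin{equation}\label{eq:bessel}
\|\Theta_y\|\le2/m.
\end{equation}
Now take the expansion above with the states outside $U$ given by $y$. Let $\sigma$ have exactly two nonzero entries, $i$ at $a\in B$ and $i'$ at $b\in B$. Moving them to free leaves of the same colors gives an index $\sigma'$ with $\hat H(\sigma')=\hat H(\sigma)$. Moreover,
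\[
\Theta_y(z_a,z_b,i,i')=\sum_{\tau}\hat H(\sigma'+\tau)\,\varphi_\tau(y_B),
\]
where $\tau$ ranges over indices supported in $B$. The term $\tau=0$ is $\hat H(\sigma)$. By \eqref{eq:coef} and the second bound in \eqref{eq:tails},
\begin{equation}\label{eq:second}
\hat H(\sigma)=\Theta_y(z_a,z_b,i,i')+O(Lm^{-3/2}).
\end{equation}

\smallskip\noindent{\em Replacing the blocks.}
Let $\Pr_0^B,\Pr_1^B$ be the two laws on block $B$. Let $\partial_BF(y)$ be the integral of $F$ against $\Pr_1^B-\Pr_0^B$ in the coordinates of $B$, with the other coordinates fixed to $y$. As a function of the states in $B$, $F$ is the sum of $\hat H(\sigma)\varphi_\sigma$ over the $\sigma$ supported in $B$. Terms with at most one nonzero entry integrate to zero. Terms with three or more contribute $O(L^3m^{-3/2})$ in total, by \eqref{eq:coef} and \eqref{eq:tails}. Using \eqref{eq:second} for the $O(L^2)$ remaining terms, we get
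\[
\partial_BF(y)=\frac12\sum_{a\ne b\in B}\ \sum_{i,i'\ge1}\Theta_y(z_a,z_b,i,i')\,(\E_1-\E_0)\big[\varphi_i(W_a)\varphi_{i'}(W_b)\big]+O(L^3m^{-3/2}).
\]
Pairs in different blocks contribute nothing to $\Delta$. So the main terms sum over $B$ to $\frac12\langle\Theta_y,\tilde\Delta\rangle$, where
\[
\tilde\Delta(z,z',i,i')=\sum_{w,w'}\Delta(z,z',w,w')\varphi_i(w)\varphi_{i'}(w').
\]
We have $\|\tilde\Delta\|\le C\|\Delta\|$. By \eqref{eq:bessel}, for every $y$,
\[
\Big|\sum_B\partial_BF(y)\Big|\le C\big(\|\Delta\|/m+nL^3/m^{3/2}\big).
\]
Finally, let $\Pr_t$ be the product over blocks of $(1-t)\Pr_0^B+t\Pr_1^B$. Then $\frac d{dt}\E_tF=\E_t\sum_B\partial_BF$. Integrating over $t\in[0,1]$ proves the lemma.
\end{proof}

\subsection{Cutting the tree into blocks}

\begin{proof}[\bf Proof of Lemma~\ref{lem:fields}]
We may assume that $n$ is large. Condition on the controls and on the set of closed edges, which have the same joint law in the two models. Color leaf $a$ by $Z_a$. Let the blocks be the leaf sets of the open clusters, and write $a\sim b$ if $a$ and $b$ are in the same block. The blocks are now independent and each $W_a$ has law $\pi$. We check the other hypotheses of Lemma~\ref{lem:compare} and then bound $\Delta$.

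\smallskip\noindent{\em The clusters are small.}
If $p>1/2$, the open cluster below a node is dominated by a branching process with $\mathrm{Bin}(2,1-p)$ offspring. This process is subcritical, so its size has an exponential tail. In a caterpillar the tail is exponential for every $p>0$, since a large cluster needs a long open stretch of the spine. Let $\mathcal E$ be the event that all clusters have at most $L=\lceil C\log n\rceil$ nodes. For large enough $C$, it has probability at least $1-1/n$.

\smallskip\noindent{\em Every color has many singletons.}
A leaf whose own edge is closed is a singleton block. The number of such leaves of a given color has mean $pn2^{-k}$. Its variance is at most
\[
n+\sum_{a\ne b}4^{-k}\big((1+u_{ab})^k-1\big)\le n+\sum_{a\ne b}u_{ab}\le Cn^{2-\eta},
\]
where $\eta$ comes from Claim~\ref{clm:tree}(ii) with $\alpha=1$. Put $m=\lfloor pn2^{-k-1}\rfloor$. By Chebyshev's inequality and a union bound, every color has at least $m$ singletons, except with probability $C8^kn^{-\eta}$.

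\smallskip\noindent{\em The array $\Delta$ is small.}
The slice $\Delta(z,z',\cdot,\cdot)$ is the sum of $\delta_{ab}$ over the pairs $a\ne b$ of colors $z,z'$ with $a\sim b$. Therefore
\begin{equation}\label{eq:Delta}
\|\Delta\|^2\le\sum_{a\ne b,\ a'\ne b'}\one[a\sim b,\ a'\sim b']\;\one[Z_a=Z_{a'},\ Z_b=Z_{b'}]\;\|\delta_{ab}\|\,\|\delta_{a'b'}\|.
\end{equation}
Call a term {\em far} if the path from $a$ to $b$ and the path from $a'$ to $b'$ are at least $r_0=\lceil(\ln k)/f\rceil+1$ edges apart. Otherwise call it {\em near}.

In a far term the paths are disjoint and $u_{aa'},u_{bb'}\le1/k$. Hence
\[
\Pr(Z_a=Z_{a'},\,Z_b=Z_{b'})=\Big(\frac{1+u_{aa'}+u_{bb'}+u_{ab}u_{a'b'}}4\Big)^k
\le\frac{e^2}{4^k}(1+u_a^2)^{k/2}(1+u_{a'}^2)^{k/2},
\]
where we used $(1+xy)^2\le(1+x^2)(1+y^2)$. The events $a\sim b$ and $a'\sim b'$ are independent of each other and of the controls. Also, for each $a$,
\[
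\sum_{b\neq a}\Pr(a\sim b)\,\|\delta_{ab}\|\le\eps\sum_b\ell(a,b)(1-p)^{\ell(a,b)}\le C\eps.
\]
Indeed, at most $2^\ell$ leaves are $\ell$ edges from $a$, and in a caterpillar at most three are. So the far terms have total expectation at most $C\eps^24^{-k}n^2\,\cI_k(T)^2$.

On $\mathcal E$ there are at most $nL^43^{r_0}$ nonzero near terms. To see this, choose $a$, then $b$ in its cluster, then a node fewer than $r_0$ edges from that cluster, and then $a',b'$ in the cluster of that node. Each term is at most $4$, so the near terms sum to at most $n(\log n)^C$. By \eqref{eq:Delta},
\[
\frac{\E[\|\Delta\|\one_{\mathcal E}]}{m}\le C\eps\,\cI_k(T)+2^kn^{-1/2}(\log n)^C.
\]

Now apply Lemma~\ref{lem:compare} and average over the conditioning. The total variation distance is at most
\[
C\eps\,\cI_k(T)+2^{3k/2}n^{-1/2}(\log n)^C+C8^kn^{-\eta}+1/n.
\]
If $k\le c\log n$ with $c$ small, then the requirement $m\ge CL^2$ holds and the last three terms are $O(n^{-c})$.
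\end{proof}

\section{Non-reversible Dependence Model}\label{sec:chase}

A reversible rate matrix is determined by the joint law of two leaves at a known distance. A non-reversible one need not be. We show that this changes the number of controls from a constant to order $\log n$.

Let $s=2$ and $\nu\in[0,1]$. Define a rate matrix $Q^\nu$ as follows. When the two characters agree, $X$ flips at rate $(1+\nu)/f$ and $Y$ at rate $(1-\nu)/f$. When they disagree, the two rates are exchanged. Thus $Y$ tends to match $X$ and $X$ tends to escape, as a host might from a parasite. The characters are independent when $\nu=0$, and $\dep(Q^\nu)\ge\nu/f$. The stationary distribution is uniform.

\begin{theorem}\label{thm:chase}
Fix $\nu\in(0,1]$.
\begin{enumerate}
\item[\textup{(i)}] On every clock tree, if $k\le c\log n$, then the laws of the table under $Q^0$ and $Q^\nu$ are within total variation distance $Cn^{-c}$.
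\item[\textup{(ii)}] On the complete binary tree with edges of length $f$ and unknown leaf labels, $C\log n$ controls suffice to distinguish $Q^0$ from $Q^\nu$ with error probability tending to $0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is an instance of a general fact: for rapidly mixing characters, a small multiple of $\log n$ controls reveals nothing beyond two-leaf marginals.

\begin{lemma}\label{lem:twoleaf}
Let $p>1/2$. Suppose that two $p$-refreshing fields on $T$ have the same $\pi$ and the same joint law at every pair of leaves. If $k\le c\log n$, then their tables are within total variation distance $Cn^{-c}$. The constants may depend on $p$ and $\pi$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. If the path from $a$ to $b$ has a closed edge, then $(W_a,W_b)$ has law $\pi\otimes\pi$ in both fields. So the two laws of this pair differ by $(1-p)^{\ell(a,b)}\delta_{ab}$. Hence $\delta_{ab}=0$, and Lemma~\ref{lem:fields} applies with $\eps=0$.
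\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:chase}]
Identify the states $(+,+),(-,+),(-,-),(+,-)$ with $0,1,2,3$ modulo $4$. Then $Q^\nu$ is the walk that steps forward at rate $(1+\nu)/f$ and backward at rate $(1-\nu)/f$. Its eigenfunctions are $\psi_h(w)=\mathrm i^{hw}$, with eigenvalues
\[
\mu_0=0,\qquad\mu_{\pm1}=(-2\pm2\mathrm i\nu)/f,\qquad\mu_2=-4/f.
\]
By Fourier inversion, for $t\ge f$ every entry of $e^{tQ^\nu}$ is at least $(1-3e^{-2})/4$. So the field is $p$-refreshing with $p=1-3e^{-2}>1/2$.

In a clock tree, two leaves $a,b$ are at the same distance $t$ from their last common ancestor. Hence $\E[\psi_h(W_a)\psi_{h'}(W_b)]$ equals $e^{t(\mu_h+\mu_{-h})}$ if $h+h'\equiv0\pmod4$, and equals $0$ otherwise. This does not depend on $\nu$, so (i) follows from Lemma~\ref{lem:twoleaf}.

For (ii), Hoeffding's inequality shows that with $C\log n$ controls and probability at least $1-1/n$, all the numbers $u_{ab}$ are estimated to within $(e^{-4f}-e^{-6f})/3$. This identifies the pairs at distance $2f$ and the pairs at distance $4f$. Consider the average of $\psi_1(W_a)\psi_1(W_b)\psi_2(W_{b'})$ over all triples with $d(a,b)=2f$ and $d(a,b')=4f$. Since $\psi_1^2=\psi_2$ and $\psi_2^2=1$, its mean is
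\[
e^{2f\mu_1+3f\mu_2}=e^{-16}e^{4\mathrm i\nu}.
\]
This differs from the mean for $\nu=0$.

Each triple lies in a clade of four leaves. Two such clades are independent, with unchanged marginals, given that some edge between their roots is closed. So if the roots are $\ell$ edges apart, the covariance of their terms is $O((1-p)^\ell)$. Since $2(1-p)<1$, the average has variance $O(1/n)$. Chebyshev's inequality completes the proof.
\end{proof}

\appendix

\section{Proof of Claim~\ref{clm:tree}}\label{app:tree}

At most $2^\ell$ leaves are $\ell$ edges from $a$, and each of them has $u_{ab}\le e^{-f\ell}$.

(i) Since $(J-1)f\ge2$, the sum is at most $\sum_{\ell\ge0}(2e^{-2})^\ell<2$.

(ii) At most $2\sqrt n$ leaves are within $\frac12\log_2n$ edges of $a$. Every other leaf contributes at most $n^{-\alpha f/(2\ln2)}$. Take $\eta=\min\{1/2,\ \alpha f/(2\ln2)\}$.

(iii) Suppose that $h$ internal nodes have two leaf children. Then $n-2h$ have exactly one. There are $n-1$ internal nodes, so $h-1$ have none. Suppose that a leaf has no other leaf within three edges. Then its parent has exactly one leaf child, and its sibling is an internal node with no leaf child. Different leaves of this kind have different parents and different siblings. So there are at most $\min(n-2h,\,h-1)\le n/3$ of them. All other leaves have $u_a\ge e^{-3g}$. \qed

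\section{Proof of Fact~\ref{fact:binom}}\label{app:binom}

If $\beta$ is an integer, this is the binomial theorem. Otherwise let $\alpha=\lceil\beta\rceil-\beta\in(0,1)$. The nonzero terms have $j-\beta\in\{\alpha,\alpha+1,\dots,\alpha+K-1\}$. For $0<t<K+1$ let
\[
I_t(y)=\frac{\Gamma(K+1)}{\Gamma(t)\Gamma(K-t+1)}\int_0^yr^{t-1}(1-r)^{K-t}\,dr
\]
be the distribution function of the $\mathrm{Beta}(t,K-t+1)$ law. For $0<t<K$ we have
\[
\binom Kty^t(1-y)^{K-t}=I_t(y)-I_{t+1}(y),
\]
because both sides vanish at $y=0$ and have the same derivative. The sum of these terms over $t=\alpha,\dots,\alpha+K-1$ is therefore $I_\alpha(y)-I_{\alpha+K}(y)$, which is at most $1$.

For $t'>t$, the ratio of the two beta densities is proportional to $(r/(1-r))^{t'-t}$, which increases with $r$. So $I_t(y)$ is nonincreasing in $t$. In particular,
\[
I_\alpha(y)\ge I_1(y)=1-(1-y)^K,\qquad I_{\alpha+K}(y)\le I_K(y)=y^K.
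\]
The sum thus lies between $1-(1-y)^K-y^K$ and $1$. Put $y=x/(1+x)$ and multiply by $(1+x)^K$. The difference in the statement then lies between $0$ and $1+x^K\le2$. \qed

\end{document}
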